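\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Mean-Square Small-Gain Theorem\\
Under Spatially Correlated Multiplicative Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable, strictly causal, discrete-time linear time-invariant
plant in feedback with zero-mean random gains. The gains are independent over
time and of the input, and may be correlated across channels subject to a
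covariance bound. We give a short proof of the known spectral radius criterion
for robust mean-square stability of this loop. Different paths around the loop
contribute orthogonal signals, and the mean-square gains of the paths add up to
a matrix geometric series, which yields both necessity and sufficiency. No
covariance equation, Schur product theorem or Perron--Frobenius theory is
needed. For plants with direct feedthrough, where the stability statement can
fail, we deduce the corresponding statement about steady-state covariances.
Two first-order case studies with constant feedback gains are also revisited.
\end{abstract}

\section{Introduction}

Fading and packet loss in a networked control system are commonly modelled by
random gains in the feedback loop \cite{elia}. When the gains of different
channels are uncorrelated, mean-square stability is decided by the spectral
radius of a matrix of weighted squared $\mathcal H_2$ norms \cite{lu}. Chen,
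Ding, Peng, Qi and Chen \cite[Theorem~1]{chen} state the extension to
correlated gains whose covariance is bounded by a given matrix, and build their
stabilizability analysis on it. For a fixed covariance, the criterion was
obtained earlier by Bamieh \cite{bamieh} and by Bamieh and Filo \cite{filo}.

The proofs in \cite{chen,filo} both go through the spectral theory of operators
that preserve the positive semidefinite cone. The first derives a steady-state
covariance equation. It then uses the Schur product theorem, the Krein--Rutman
theorem, a Collatz--Wielandt formula and a continuity argument. The second,
which is the simplest complete proof we know of, converts the loop into a
deterministic feedback system acting on covariance sequences. It shows that
this system is monotone and that its trajectories are nondecreasing, and it
takes a Perron--Frobenius eigenmatrix as the worst-case covariance. Both proofs
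treat white inputs.

In this paper we prove the criterion without these tools. We expand the
feedback signal into a finite orthogonal sum and apply Pythagoras' theorem. The
spectral radius then enters through the identity
$\norm{A\otimes A}=\norm{A}^2$ and the triangle inequality. The same argument
covers coloured inputs, time-varying covariances and the critical case of
spectral radius one. As in \cite{filo}, the plant is strictly causal, and the
gains are independent over time and of the input. The wording of \cite{chen} is
looser, but Example~\ref{ex:hyp} shows that the criterion becomes false if
feedthrough is allowed or if either independence is weakened to zero
correlation. The steady-state equation on which \cite{chen} works is treated,
with feedthrough allowed, in Corollary~\ref{cor:cov}.

Both of our ingredients are classical. Orthogonal Volterra expansions are
standard in time series analysis. In particular, Giraitis, Robinson and
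Surgailis \cite[Theorem~2.1]{giraitis} used one to obtain the scalar analogue
of the criterion for their LARCH model. The use of Kronecker squares to measure
matrix products goes back to Bellman \cite{bellman}, and is familiar from work
on the joint spectral radius \cite{blondel}. Our contribution is to combine the
two into a direct proof of the robust multichannel theorem. No result from
these papers is assumed.

We write $\rho(A)$, $A^\top$, $A^*$, $A^{\mathrm H}$ and $\vect(A)$ for the
spectral radius, transpose, entrywise conjugate, conjugate transpose and column
stack of $A$. The Kronecker and Hadamard products are $\otimes$ and $\circ$,
and $A\le B$ means that $B-A$ is positive semidefinite. The norm $\norm{\cdot}$
is Euclidean for vectors and Frobenius for matrices, while $\norm{\cdot}_2$ is
the $\mathcal H_2$ norm. Finally, $\iota=\vect(I_m)$.

\section{Problem Formulation and Preliminaries}

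Let $G$ be a linear time-invariant (LTI) plant with transfer function
$\hat G(z)=\sum_{l\ge0}G_lz^{-l}$, where $G_l\in\mathbb R^{m\times m}$. It is
\emph{stable} if $\sum_l\norm{G_l}<\infty$, as holds for every stable rational
plant, and \emph{strictly causal} if $G_0=0$. The loop starts from rest at
$k=0$ and is described by
\begin{equation}\label{eq:loop}
y(k)=\sum_{l=0}^{k}G_l\,e(k-l),\qquad u(k)=\Delta(k)y(k),\qquad e(k)=d(k)-u(k),
\end{equation}
with external input $d$ and uncertainty
$\Delta(k)=\diag(\Delta_1(k),\dots,\Delta_m(k))$.

\subsection{Structured Multiplicative Uncertainty}

We call $\eta(k)=[\Delta_1(k),\dots,\Delta_m(k)]^\top$ the \emph{sample} at
time $k$. Fix a real matrix $\Pi\ge0$. Its diagonal entries $\sigma_i^2$ are
the variance bounds of the channels.

\begin{assumption}\label{as:1}
The samples $\eta(0),\eta(1),\dots$ are independent and have zero mean.
\end{assumption}
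\begin{assumption}\label{as:2}
The process $\{\eta(k)\}$ is independent of the process $\{d(k)\}$.
\end{assumption}
\begin{assumption}\label{as:3}
$\E[\eta(k)\eta(k)^\top]\le\Pi$ for every $k$.
\end{assumption}

Such an uncertainty is \emph{admissible}. It is \emph{extremal} if equality
holds in Assumption~\ref{as:3} for every $k$, as it does for independent
Gaussian samples of covariance $\Pi$.

\subsection{Mean-Square Stability}

A signal $x$ is \emph{mean-square bounded} if $\sup_k\E\norm{x(k)}^2<\infty$.

\begin{defn}
The loop \eqref{eq:loop} is \emph{mean-square stable} if $e$ and $y$ are
mean-square bounded for every mean-square bounded input $d$ independent of the
uncertainty.
\end{defn}

By the triangle inequality in $L^2$, a stable plant preserves mean-square
boundedness. Since $e=d-u$ and $y=Ge$, stability is equivalent to the
mean-square boundedness of $u$ for every such $d$.

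\section{Main Results}

\subsection{The Small-Gain Theorem}

The criterion concerns the matrix
\begin{equation}\label{eq:M}
M=\diag(\vect\Pi)\,\frac1{2\pi}\int_{-\pi}^{\pi}
\hat G^*(e^{j\omega})\otimes\hat G(e^{j\omega})\,\mathrm d\omega
=\sum_lM_l,\qquad M_l=\diag(\vect\Pi)\,(G_l\otimes G_l).
\end{equation}
The second equality is Parseval's identity, and the series converges
absolutely.

\begin{theorem}\label{thm:main}
Let $G$ be stable and strictly causal. The loop \eqref{eq:loop} is mean-square
stable for every uncertainty satisfying Assumptions~\ref{as:1}--\ref{as:3} if
and only if
\[
\rho(M)<1 .
\]
If $\rho(M)\ge1$, stability fails for every extremal uncertainty.
\end{theorem}

\begin{proof}
A \emph{path} is a list $w=(l_1,\dots,l_n)$ of $n\ge0$ positive integers, the
delays incurred in $n$ trips around the loop. Put $|w|=l_1+\dots+l_n$. Traced
back from a time $k\ge|w|$, the path visits the distinct times
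$t_i=k-l_1-\dots-l_i$, $0\le i\le n$. Define
\[
A_w=\Delta(t_0)G_{l_1}\cdots\Delta(t_{n-1})G_{l_n},\qquad
M_w=M_{l_1}\cdots M_{l_n},\qquad a_w=\iota^\top M_w\,\iota ,
\]
where empty products are identity matrices. Of these, only $A_w$ depends on
$k$.

\smallskip\noindent\emph{The paths are orthogonal.}
Let $f=Gd$, so that $u=\Delta f-\Delta Gu$. Substituting this equation into
itself gives the finite sum
\[
u(k)=\sum_{|w|\le k}(-1)^nA_w\,\Delta(t_n)f(t_n).
\]
The term of $w$ is a product of independent square-integrable factors. It is
linear in each of $\eta(t_0),\dots,\eta(t_n)$ and contains no other sample. For
two different paths, some time $t$ is visited by exactly one of them. The inner
product of their terms is then linear in $\eta(t)$, which has zero mean and is
independent of $d$ and the other samples. Hence this inner product has zero
mean, and
\begin{equation}\label{eq:pyth}
\E\norm{u(k)}^2=\sum_{|w|\le k}\E\norm{A_w\,\Delta(t_n)f(t_n)}^2 .
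\end{equation}

\smallskip\noindent\emph{Their gains form a geometric series.}
For an extremal uncertainty, $\E[\Delta(t)\otimes\Delta(t)]=\diag(\vect\Pi)$,
so $\E[A_w\otimes A_w]=M_w$ by independence. Every real $m\times m$ matrix
satisfies $\iota^\top(A\otimes A)\iota=\norm{A}^2=\norm{A\otimes A}$. Taking
expectations, we get
\begin{equation}\label{eq:aw}
a_w=\E\norm{A_w}^2\ge\norm{M_w}.
\end{equation}
The sum of $M_w$ over all paths with $n$ trips is $M^n$. Summing \eqref{eq:aw}
over these paths therefore gives
$\iota^\top M^n\iota\ge\norm{M^n}\ge\rho(M)^n$. On the other hand, $M^n$ decays
geometrically when $\rho(M)<1$. Thus
\begin{equation}\label{eq:series}
\sum_wa_w=\sum_{n\ge0}\iota^\top M^n\iota
\quad\text{is finite if and only if}\quad\rho(M)<1 .
\end{equation}

\smallskip\noindent\emph{Sufficiency.}
Let the uncertainty be admissible. With the other samples fixed,
$\norm{A_w}^2$ is a sum of squares of linear forms in $\eta(t_i)$, for each
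$i<n$. By Assumption~\ref{as:3}, its mean cannot decrease when $\eta(t_i)$ is
replaced by an independent Gaussian sample of covariance $\Pi$. Replacing the
samples one at a time gives $\E\norm{A_w}^2\le a_w$. The three factors $A_w$,
$\Delta(t_n)$ and $f(t_n)$ are independent, so \eqref{eq:pyth} yields
\begin{equation}\label{eq:bound}
\E\norm{u(k)}^2\le\tr(\Pi)\sum_{|w|\le k}a_w\,\E\norm{f(k-|w|)}^2 .
\end{equation}
If $d$ is mean-square bounded, so is $f$. When $\rho(M)<1$, the right-hand side
is then bounded in $k$ by \eqref{eq:series}.

\smallskip\noindent\emph{Necessity.}
Let the uncertainty be extremal, and let $d$ be white noise with identity
covariance. Writing $(w,l)$ for the path $w$ extended by $l$, we have
\[
A_w\,\Delta(t_n)f(t_n)=\sum_{l=1}^{t_n}A_{(w,l)}\,d(t_n-l).
\]
This vector has mean square $\sum_{l=1}^{t_n}a_{(w,l)}$, so \eqref{eq:pyth}
becomes $\E\norm{u(k)}^2=\sum_{1\le|w|\le k}a_w$. If $\rho(M)\ge1$, this tends
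to infinity by \eqref{eq:series}.
\end{proof}

The bound \eqref{eq:bound} also covers initial conditions. Take $d=0$, and let
$f$ be the free response of an exponentially stable realization of $G$ from a
given initial state. If $\rho(M)<1$, summing \eqref{eq:bound} over $k$ gives
$\sum_k\E\norm{u(k)}^2<\infty$, so the state tends to zero in mean square.

If $\Pi$ is diagonal, only the rows of $M$ indexed by the pairs $(i,i)$ can be
nonzero. Passing to the corresponding principal submatrix gives
\begin{equation}\label{eq:uncorr}
\rho(M)=\rho\Big(\big[\sigma_i^2\norm{\hat G_{ij}}_2^2\big]_{i,j=1}^m\Big),
\end{equation}
and we recover the criterion of \cite{lu} for uncorrelated channels.

The argument in \cite{chen} postulates a steady-state covariance balance, which
makes sense as an equation even when $G_0\ne0$. We write it for the covariance
$R$ of $e$. Equivalences of the following type are classical for positive
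operators \cite{schneider}; here we obtain one from the proof above.

\begin{coro}\label{cor:cov}
Let $G$ be stable, with $G_0$ arbitrary. Then $\rho(M)<1$ if and only if, for
all real $D\ge0$ and $0\le\bar\Pi\le\Pi$, the equation
\begin{equation}\label{eq:cov}
R=D+\bar\Pi\circ\frac1{2\pi}\int_{-\pi}^{\pi}
\hat G(e^{j\omega})R\,\hat G^{\mathrm H}(e^{j\omega})\,\mathrm d\omega
\end{equation}
has a real solution $R\ge0$. The solution is then unique.
\end{coro}

\begin{proof}
Multiplying $\hat G$ by $z^{-1}$ changes neither $M$ nor \eqref{eq:cov}, so we
may assume $G_0=0$. Let $\bar M$ be the matrix \eqref{eq:M} formed with
$\bar\Pi$, and take independent Gaussian samples of covariance $\bar\Pi$. Then
\eqref{eq:cov} reads $\vect R=\vect D+\bar M\vect R$. Moreover,
$\bar M^n\vect X=\vect\sum_w\E[A_wXA_w^\top]$, where the sum is over paths with
$n$ trips. This sum is positive semidefinite when $X$ is.

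Suppose $\rho(M)<1$. The Gaussian uncertainty is admissible for $\Pi$ and
extremal for $\bar\Pi$, so Theorem~\ref{thm:main} gives $\rho(\bar M)<1$. The
unique solution is $\vect R=\sum_n\bar M^n\vect D$, and $R\ge0$. Conversely,
let $R\ge0$ solve \eqref{eq:cov} with $D=I$ and $\bar\Pi=\Pi$. Iterating the
equation gives $\tr R\ge\sum_{n<N}\iota^\top M^n\iota$ for every $N$, so
$\rho(M)<1$ by \eqref{eq:series}.
\end{proof}

\subsection{Multiplicative and Divisive Uncertainties}

The formulas in the two case studies of \cite{chen} also have short
derivations. Let $m=2$, and let $\sigma_{12}$ be the off-diagonal entry of
$\Pi$. For a real scalar plant $P$ and a controller $K$, put $S=1/(1+PK)$,
$T=1-S$ and
\[
\hat G=\begin{bmatrix}T&PS\\KS&S\end{bmatrix}
=\begin{bmatrix}PS\\S\end{bmatrix}\begin{bmatrix}K&1\end{bmatrix}.
\]
This plant has feedthrough, so the condition $\rho(M)<1$ is to be read through
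Corollary~\ref{cor:cov}. The next result gives the expressions of
\cite[Theorem~2]{chen}. Like the calculation there, it concerns constant gains.
Example~\ref{ex:dyn} shows that part (i) does not extend to dynamic
controllers.

\begin{prop}\label{prop:siso}
Let $|p|>1$ and $\delta=\sigma_1^2-2\sigma_{12}+\sigma_2^2$.

(i) If $P=1/(z-p)$, the minimum of $\rho(M)$ over constant gains that make $G$
stable is $(\sigma_1^2-2\sigma_{12})(p^2-1)+\sigma_2^2p^2$.

(ii) If $P=(z-s)/(z-p)$ with $|s|>1$ and $s\ne p$, then $K=-p/s$ makes $G$
stable and
\[
\rho(M)=\frac{\delta p^2s^2+\sigma_1^2p^2-2\sigma_{12}ps+\sigma_2^2s^2}{(p-s)^2}.
\]
\end{prop}

\begin{proof}
Let $(\Delta_1,\Delta_2)$ have zero mean and covariance $\Pi$. For constant
$K$, the matrix $M$ has rank at most one and trace
$\E\norm{\Delta_1T+\Delta_2S}_2^2\ge0$, which therefore equals $\rho(M)$.

In (i), $T=K/(z-b)$ with $b=p-K\in(-1,1)$. Since $T$ is strictly proper,
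\[
\rho(M)=\E\norm{\Delta_2+(\Delta_1-\Delta_2)T}_2^2=\sigma_2^2+\delta\norm{T}_2^2,
\qquad
\norm{T}_2^2=\frac{(p-b)^2}{1-b^2}=p^2-1+\frac{(pb-1)^2}{1-b^2}.
\]
As $\delta\ge0$, the minimum is attained at $b=1/p$.

In (ii), $T=-p(1-sz^{-1})/(s-p)$ and $S=s(1-pz^{-1})/(s-p)$. So $G$ is stable,
and the formula follows from
$(s-p)(\Delta_1T+\Delta_2S)=(s\Delta_2-p\Delta_1)+ps(\Delta_1-\Delta_2)z^{-1}$.
\end{proof}

\subsection{Two-Agent System}

In the second case study, the disagreement $x$ between two agents with pole $p$
and constant protocol gain $K$ obeys
\[
x(k+1)=\big(p-2K-K(\Delta_1(k)+\Delta_2(k))\big)x(k).
\]
Put $\theta=\sigma_1^2+2\sigma_{12}+\sigma_2^2$. At each step, $\E[x(k)^2]$ is
multiplied by at most $(p-2K)^2+\theta K^2$, with equality for an extremal
uncertainty. The minimum of this factor over $K$ is $p^2\theta/(4+\theta)$.
Hence some $K$ gives $\E[x(k)^2]\to0$ for every deterministic initial state and
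every admissible uncertainty if and only if $\theta(p^2-1)<4$. This is the
condition of \cite[Theorem~3]{chen}.

\section{Illustrative Examples}

The first example explains the hypotheses of Theorem~\ref{thm:main}. The second
explains the restriction to constant gains in Proposition~\ref{prop:siso}.

\begin{example}\label{ex:hyp}
Each of the following scalar loops has $\rho(M)<1$ and a mean-square bounded
input for which $e$ is not mean-square bounded.

\emph{Feedthrough.} Let $\hat G=1$ and $d\equiv1$, and let the $\Delta(k)$ be
independent and uniform on $(-1,1)$. Then $M=\Pi=1/3$, but
$e(k)=1/(1+\Delta(k))$ has infinite second moment.

For the other two loops, let $\hat G=z^{-1}$, $M=\Pi=1/2$, and $d(k)=0$ for
$k\ge1$. Then $|e(k)|=|\Delta(k)\cdots\Delta(1)d(0)|$. Let $\varepsilon_k$ be
uniform random signs and let $\xi_k$ be Bernoulli variables with mean $1/8$,
all independent.

\emph{Samples that are only uncorrelated in time.} Take
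$\Delta(k)=2\xi_0\varepsilon_k$ and $d(0)=1$. The samples are uncorrelated with
variance $1/2$, but $\E[e(k)^2]=4^k/8$ for $k\ge1$.

\emph{An input that is only uncorrelated with the samples.} Take
$\Delta(k)=2\xi_k\varepsilon_k$ and $d(0)=2^N$, where $N$ is the length of the
initial run of ones in $\xi_1,\xi_2,\dots$. Then
$\E[d(0)^2]\le\sum_{n\ge0}4^n8^{-n}=2$, and the signs make $d(0)$ uncorrelated
with every $\Delta(k)$. However, $\E[e(k)^2]\ge16^k\Pr(N\ge k)=2^k$.
\end{example}

\begin{example}\label{ex:dyn}
Let $P=1/(z-1.1)$ and $\Pi=\diag(2.5,\,0.4)$. By Proposition~\ref{prop:siso},
the best constant gain gives $\rho(M)=1.009$. Now take $K=0.1z/(z-0.45)$. With
$\chi=(z-0.9)(z-0.55)$, we have $T=0.1z/\chi$, $PS=(z-0.45)/\chi$ and
$KS=0.1z(z-1.1)/\chi$. For real $c$, a partial fraction expansion gives
\[
\norm{(z-c)/\chi}_2^2=\frac{1.495(1+c^2)-2.9c}{0.19\cdot0.6975\cdot0.505}.
\]
Hence $\norm{T}_2^2<0.224$, $\norm{S}_2^2=1+\norm{T}_2^2<1.224$,
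$\norm{PS}_2^2<7.37$ and $\norm{KS}_2^2<0.0171$. The diagonal entries of the
$2\times2$ matrix in \eqref{eq:uncorr} are below $0.56$, and the product of its
off-diagonal entries is below $0.13$. Thus $\rho(M)<0.56+\sqrt{0.13}<1$. The
inequality in \cite[Theorem~2(i)]{chen} is therefore not necessary for
achieving $\rho(M)<1$ once dynamic controllers are allowed.
\end{example}

\section{Conclusion}

For a stable, strictly causal plant and gains that are independent over time
and of the input, the mean-square small-gain theorem follows from two facts:
the orthogonality relation \eqref{eq:pyth} and the geometric series
\eqref{eq:series}. Correlation between channels adds no step to the argument,
because it only changes the value of $\E[\Delta(k)\otimes\Delta(k)]$. We have
not determined the optimal dynamic controller for simultaneous multiplicative
and divisive uncertainties, which by Example~\ref{ex:dyn} can differ from the
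optimal constant gain even for a first-order plant.

\end{document}
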